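# Mixing Times of Gibbs Samplers for Dirichlet Mixtures of Normals With Growing Total Mass

Claude

*Autonomous unpublished manuscript*

The Pólya urn and blocked Gibbs samplers are standard tools for fitting Dirichlet process mixtures, but little is known about their speed when the model is used to estimate a general smooth density. In this article we determine that speed for priors whose total mass $\alpha$ grows with the sample size $n$. The data are iid from a positive Hölder density $f_0$ on a torus of any fixed dimension. The kernel is a wrapped normal whose bandwidth is not updated, and the base measure has a positive Lipschitz density $q$. We assume that $\alpha/n$ lies between the squared error rate of a kernel estimate with this bandwidth and 1, with a polylogarithmic margin at each end. With probability tending to 1, the random scan urn sampler and the data augmentation step of the blocked sampler then both have relaxation time $(1+o(1))(n/\alpha)\max(f_0/q)$. Resampling the atoms gains at most a logarithmic factor, and with this step both samplers mix from every starting point in polynomially many iterations. For a suitable bandwidth and the smallest admissible $\alpha$, the posterior also attains the minimax rate up to logarithms. The results hold for the Dirichlet process and for symmetric finite dimensional Dirichlet priors with at least $n^2\log n$ atoms.

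KEY WORDS: Blocked Gibbs sampler; Bochner identity; Data augmentation; Density estimation; Dirichlet process; Pólya urn Gibbs sampler; Spectral gap.

## 1. INTRODUCTION

This article studies the speed of the two Gibbs samplers of Ishwaran and James (2001) in nonparametric density estimation. The *Pólya urn sampler*, which goes back to Escobar (1994) and MacEachern (1994), integrates out the random measure and moves one observation at a time. The *blocked sampler* keeps the random measure and moves all observations together. Ishwaran and James (2001, Sec. 5.3) viewed the second as a data augmentation of the first and expected it to be at least as fast for the Dirichlet process.

Behind this comparison lies a more basic question. Dirichlet mixtures of normals estimate smooth densities at nearly the minimax rate (Ghosal and van der Vaart 2007; Shen, Tokdar, and Ghosal 2013), but this is a property of the exact posterior. Can the prior be chosen so that the posterior has this accuracy and the samplers reach it in polynomially many iterations?

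Existing analyses concern other settings. Tosh and Dasgupta (2014) gave exponential lower bounds for finite normal mixtures. Mou, Ho, Wainwright, Bartlett, and Jordan (2019) proved polynomial mixing of a different algorithm for a tempered two-component posterior. Ascolani, Manildo, and Zanella (2026) compared marginal and conditional samplers and found scaling limits when the target is the prior, and Franzolini and Gaffi (2026) bounded the cost of one iteration of a slice sampler. Closest to our work are Stannat (2000), who found the Poincaré constant of the Dirichlet process prior, and Jonasson (2026), who found sharp mixing times for finite multinomial mixtures with Dirichlet parameters proportional to $n$. Also see Nickl and Wang (2024), who addressed the analogous question for Gaussian priors and Langevin algorithms.

We show that the answer is yes for positive Hölder densities on the torus, for every smoothness and in every fixed dimension. It suffices to let the total mass of the prior exceed the effective number of parameters by a power of $\log n$. In this regime we also find the relaxation times, with the exact constant for the samplers that do not resample their atoms.

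### 1.1 The Model

Let $\mathbb T=\mathbb R^d/\mathbb Z^d$, let $\varphi$ be the $\mathrm N(0,h^2I)$ density, and let $\kappa(x)=\sum_{m\in\mathbb Z^d}\varphi(x+m)$. We fit

$$(X_i|Y_i)\overset{\rm ind}{\sim}\kappa(\cdot-Y_i),\qquad (Y_i|P)\overset{\rm iid}{\sim}P,\qquad P\sim \mathrm{DP}_N(\alpha H).\tag{1}$$

For $N<\infty$ the prior is the law of

$$P=\sum_{k=1}^Np_k\delta_{Z_k},\qquad \mathbf p\sim\text{Dirichlet}(\alpha/N,\dots,\alpha/N),\qquad Z_k\overset{\rm iid}{\sim}H,\tag{2}$$

with $\mathbf p$ and $\mathbf Z$ independent. For $N=\infty$ it is the Dirichlet process.

We assume that $H$ has a positive Lipschitz density $q$, and that the data are iid from a positive density $f_0$ that is Hölder of order $\beta>0$. The density $f_0$ need not be a normal mixture. Put

$$\ell=\log n,\qquad \epsilon=h^\beta+\{\ell/(nh^d)\}^{1/2},\tag{3}$$

so that $\epsilon$ is the usual uniform error rate of a kernel estimate with bandwidth $h$. Our condition on the prior is

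$$\ell^A\epsilon^2\le\alpha/n\le\ell^{-A},\qquad n^2\ell\le N\le\infty,\tag{4}$$

where $A$ depends only on $d$ and $\beta$. The time scale of the samplers turns out to be

$$t^*=\frac n\alpha\,\max_{y\in\mathbb T}\frac{f_0(y)}{q(y)}.\tag{5}$$

### 1.2 Outline of the Text

Section 2 describes the samplers. Section 3 gives a spectral gap criterion for Dirichlet weights that holds for any positive kernel (Theorem 1). Section 4 contains the main result (Theorem 2), its consequence for mixing from an arbitrary start (Corollary 1), and the accuracy of the posterior (Theorem 3). Section 5 compares the algorithms and lists the cases not covered. Proofs are in the Appendix.

## 2. THE GIBBS SAMPLERS

### 2.1 Four Algorithms

From now on, expectations and variances are under the posterior. We consider the following transitions for $\mathbf Y=(Y_1,\dots,Y_n)$.

(a) *PG sampler.* Make $n$ updates. Each picks $i$ uniformly at random and draws $(Y_i|\mathbf Y_{-i},\mathbf X)$.

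(b) *PG$_a$ sampler.* Follow a PG iteration by the *acceleration step*, which redraws the distinct values of $\mathbf Y$ given the data and the partition of $\{1,\dots,n\}$ formed by ties.

(c) *DA sampler.* Draw $(P|\mathbf Y)$ and then $(\mathbf Y|P,\mathbf X)$.

(d) *BG sampler.* Apply the acceleration step and then a DA iteration.

For $N<\infty$, (d) is the blocked sampler of Ishwaran and James (2001, Sec. 5.2) for the prior (2), observed through $Y_i=Z_{K_i}$, where the $K_i$ are the classification variables. Its update of the occupied atoms is the acceleration step. Its updates of $\mathbf p$ and of the empty atoms then give a draw of $(P|\mathbf Y)$. For $N=\infty$, the draw of $\mathbf Y$ can be made by rejection from $P$, generating sticks only as they are needed (compare Papaspiliopoulos and Roberts 2008).

### 2.2 Relaxation Times

The chains of $\mathbf Y$ values in (a) and (c), and the chains of partitions in (b) and (d), are reversible with nonnegative spectrum. Their *relaxation times* $t_{\rm PG},t_{\rm DA},t_{\rm PGa},t_{\rm BG}$ are the reciprocals of their spectral gaps. Write

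$$t_{\rm DA}=\sup_F\frac{\operatorname{Var}F}{\mathrm E\operatorname{Var}(F|P)},\qquad t_0=\sup_F\frac{\operatorname{Var}F}{\sum_i\mathrm E\operatorname{Var}(F|\mathbf Y_{-i})},\tag{6}$$

where $F$ ranges over nonconstant square integrable functions of $\mathbf Y$. The first formula is standard (Liu, Wong, and Kong 1994), and the second is a definition. Let $\bar t_0$ be the second supremum restricted to functions of the partition. Then

$$t_0\le t_{\rm PG}\le t_0+1,\qquad t_0\le t_{\rm DA},\qquad \bar t_0\le t_{\rm PGa}\le t_{\rm PG},\qquad \bar t_0\le t_{\rm BG}\le t_{\rm DA}.\tag{7}$$

To see this, note that one random update is a nonnegative operator $\mathcal U$ with gap $1/(nt_0)$, and that $I-\mathcal U^n\le n(I-\mathcal U)$. The acceleration step is the orthogonal projection onto functions of the partition. Finally, the $Y_i$ are independent given $P$, so the inequality of Efron and Stein (1981) gives

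$$\mathrm E\operatorname{Var}(F|P)\le\sum_i\mathrm E\operatorname{Var}(F|P,\mathbf Y_{-i})\le\sum_i\mathrm E\operatorname{Var}(F|\mathbf Y_{-i}).$$

## 3. A CRITERION FOR DIRICHLET RANDOM WEIGHTS

In this section the atoms are fixed and the kernel is arbitrary. Let $2\le N<\infty$ and $\mathbf p\sim\text{Dirichlet}(a_1,\dots,a_N)$ with all $a_k>0$. Let the $K_i$ be iid from $\mathbf p$, and let $f_{ik}>0$ be the likelihood of $X_i$ when $K_i=k$. Give $\mathbf g\in(0,\infty)^N$ the density proportional to

$$\prod_kg_k^{a_k-1}e^{-g_k}\prod_{i=1}^n\sum_kg_kf_{ik}.\tag{8}$$

Then $T=\sum_kg_k$ is Gamma$(n+\sum_ka_k)$ and is independent of $\mathbf p=\mathbf g/T$, which has the posterior law. With $\partial_k=\partial/\partial g_k$, define

$$\lambda_k=1-\sum_{i=1}^n\frac{f_{ik}}{\sum_lg_lf_{il}},\qquad \Gamma(\psi)=\sum_lg_l(\partial_l\psi)^2.\tag{9}$$

Up to normalization, $-\lambda_k$ is the gradient function of Lindsay (1983). If $M_k$ counts the $K_i$ equal to $k$, then $\mathrm E(M_k|\mathbf g)=g_k(1-\lambda_k)$. Thus $\lambda_k$ is the rate at which atom $k$ loses mass. Write $\mathrm E_k$ for expectation under (8) with $a_k$ replaced by $a_k+1$.

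**Theorem 1.** Let $n\ge5$ and $0<\gamma<1$. Suppose that

$$\mathrm E_k(\lambda_k\psi^2)+(1-\gamma)\,\mathrm E_k\Gamma(\psi)\ge\gamma\,\mathrm E_k\psi^2\tag{10}$$

for every $k$ and every $\psi=V(\mathbf p)/T$ with $V$ smooth on the closed simplex. Then every function $F$ of $\mathbf K$ satisfies

$$\operatorname{Var}F\le\frac{n-1}{(n-2)\gamma}\,\mathrm E\operatorname{Var}(F|\mathbf p).\tag{11}$$

The proof uses the Bochner method (Bakry and Émery 1985; Helffer 1998). The interaction between atoms enters as a nonnegative term and is discarded. Similar steps appear in Kondratiev, Kuna, and Ohlerich (2013) and Barthe and Klartag (2019).

Two features of (10) matter here. The $a_k$ may be arbitrarily small, so (8) need not be log-concave. Also, $\lambda_k$ need not be positive. It has to be positive only on average, under those changes of measure $\psi^2$ whose energy $\mathrm E_k\Gamma(\psi)$ is small.

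## 4. NORMAL MIXTURES

### 4.1 The Relaxation Times

**Theorem 2.** Let $f_0$ and $q$ be as in Section 1.1. There are constants $A=A(d,\beta)$ and $C=C(d,\beta,f_0,q)$, and events $\Omega_n$ for the data with probability tending to 1, such that on $\Omega_n$, for all $(h,\alpha,N)$ satisfying (4),

$$(1-C/\ell)\,t^*\le t_{\rm PG},\ t_{\rm DA}\le(1+C/\ell)\,t^*\tag{12}$$

and

$$t^*/(C\ell)\le t_{\rm PGa},\ t_{\rm BG}\le(1+C/\ell)\,t^*.\tag{13}$$

These are spectral gaps on the entire state space. Because $\Omega_n$ does not depend on $(h,\alpha,N)$, these parameters may be selected from the data within the range (4).

The constant has a simple interpretation. Near $y$, each iteration brings in new mass with density $\alpha q(y)$, while the data hold the total near $nf_0(y)$. The existing atoms must therefore lose mass at the rate

$$\theta(y)=\frac{\alpha\,q(y)}{n\,f_0(y)},\tag{14}$$

and $t^*$ is the longest resulting lifetime. The main work is Lemma 3 of the Appendix, which proves this balance under arbitrary smooth changes of measure, with an error that is a small fraction of $\theta(y)$ plus the energy.

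### 4.2 Mixing From an Arbitrary Start

**Corollary 1.** Under the conditions of Theorem 2, on $\Omega_n$, start the BG or PG$_a$ sampler from any value of $\mathbf Y$. For $0<\delta<1$, its law is within $\delta$ of the posterior in total variation after

$$Ct^*\{n(\ell+h^{-2})+\log(1/\delta)\}$$

iterations. If the PG$_a$ sampler updates $Y_1,\dots,Y_n$ in order, the same bound holds with an additional factor $n^2$.

Condition (4) implies $h^{-d}\le n$ and $\alpha\ge1$, so these bounds are polynomial in $n$, with an exponent that does not grow with $d$.

### 4.3 Accuracy of the Posterior

A large $\alpha$ pulls the posterior toward $H$. The next result shows that at the lower end of (4) this costs at most a logarithmic factor.

**Theorem 3.** There is $A'=A'(d)$ such that, under the conditions of Theorem 2 and on $\Omega_n$, the posterior probability of

$$\|\kappa*P-f_0\|_\infty>\ell^{A'}(\alpha/n)^{1/2}$$

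is at most $1/n$.

In particular, take $h=(\ell/n)^{1/(2\beta+d)}$ and $\alpha=\ell^An\epsilon^2$. The posterior then contracts at the minimax rate, $n^{-\beta/(2\beta+d)}$ up to logarithms. All four relaxation times are $O(n^{2\beta/(2\beta+d)})$, and Corollary 1 applies. This answers the question in Section 1. See Castillo (2014) for supremum norm rates under other priors.

## 5. COMPARISON OF ALGORITHMS

By (7), data augmentation never improves the relaxation time of the urn sampler by more than one iteration. By (12), under (4) it also loses nothing to first order. When both methods resample their atoms, (13) places them within a factor $C\log n$ of each other and of the unaccelerated methods. In this regime the expectation of Ishwaran and James is therefore correct up to at most a logarithm, and the speed is governed mainly by the prior. Formula (5) also shows how the base measure matters, since $t^*$ is smallest when $q=f_0$.

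The results do not cover fixed $\alpha$, Pitman–Yor priors, the ordered truncation of the stick-breaking series, bandwidth updates, or densities that approach zero. We count iterations with exact conditional draws. The exponents $A$ and $A'$ and the bound in Corollary 1 have not been optimized, and the conclusions are asymptotic.

## APPENDIX: PROOFS

### A.1 PROOF OF THEOREM 1

The integrands below are finite sums of terms $T^jV(\mathbf p)$ with $j\ge-3$ and $V$ smooth, so they are integrable. Integration by parts in $g_k$ has no boundary terms because $a_k>0$, and it gives

$$\mathrm E(g_k\lambda_kW)=\mathrm E(a_kW+g_k\partial_kW).\tag{A.1}$$

Hence the operator $\mathcal Av=\sum_k\{g_k\partial_k^2v+(a_k-g_k\lambda_k)\partial_kv\}$ satisfies

$$\mathrm E(W\mathcal Av)=-\mathrm E\sum_kg_k\,\partial_kW\,\partial_kv.\tag{A.2}$$

Let $v=V(\mathbf p)$ with $V$ a polynomial, and put $v_k=\partial_kv$. If $\mathcal A_k=\mathcal A+\partial_k$ is the operator with $a_k$ raised by 1, then

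$$\partial_k\mathcal Av=\mathcal A_kv_k-\lambda_kv_k-\sum_l(\partial_k\lambda_l)g_lv_l.$$

Apply (A.2) with $W=\mathcal Av$, and then apply it again under $\mathrm E_k$, using $\mathrm E(g_kW)=(\mathrm Eg_k)\mathrm E_kW$. This gives

$$\mathrm E(\mathcal Av)^2=\sum_k(\mathrm Eg_k)\,\mathrm E_k\{\Gamma(v_k)+\lambda_kv_k^2\}+\mathrm E\sum_i\left(\frac{\sum_kg_kv_kf_{ik}}{\sum_kg_kf_{ik}}\right)^2.$$

Condition (10) can be rewritten as $(1-\gamma)\mathrm E_k\{\Gamma(\psi)+\lambda_k\psi^2\}\ge\gamma\,\mathrm E_k\{(1-\lambda_k)\psi^2\}$. Taking $\psi=v_k$, we obtain

$$\frac{1-\gamma}{\gamma}\,\mathrm E(\mathcal Av)^2\ge\mathrm E\sum_kM_kv_k^2\ge\mathrm E\operatorname{Var}\Big(\sum_kM_kv_k\Big|\mathbf g\Big).\tag{A.3}$$

The last step holds because $\sum_kM_kv_k=\sum_iv_{K_i}$ has independent terms given $\mathbf g$.

Let $\mathrm EF=0$ and $\Phi=\mathrm E(F|\mathbf p)$. Differentiation gives $g_k\partial_k\Phi=\operatorname{Cov}(F,M_k|\mathbf g)$. By (A.2), (A.3), and the Cauchy–Schwarz inequality,

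$$\{\mathrm E(\Phi\mathcal Av)\}^2\le\frac{1-\gamma}{\gamma}\,\mathrm E\operatorname{Var}(F|\mathbf p)\;\mathrm E(\mathcal Av)^2.$$

We show below that $\mathcal Av$ can be made to converge to $\Phi/T$ in $L^2$. Since $T$ is independent of $\mathbf p$ and $\mathrm ET^{-2}/(\mathrm ET^{-1})^2\le(n-1)/(n-2)$, it follows that

$$\mathrm E\Phi^2\le\frac{1-\gamma}{\gamma}\,\frac{n-1}{n-2}\,\mathrm E\operatorname{Var}(F|\mathbf p).$$

Adding $\mathrm E\operatorname{Var}(F|\mathbf p)$ gives (11).

For the approximation, homogeneity gives $\mathcal Av=T^{-1}\mathcal JV$, where $\mathcal JV=\mathcal J_0V+\Gamma_0(\log\omega,V)$. Here $\omega(\mathbf p)$ is the likelihood, $\mathcal J_0$ is the Wright–Fisher generator of the Dirichlet prior, and

$$\Gamma_0(V,V')=\sum_{k,l}p_k(\delta_{kl}-p_l)\frac{\partial V}{\partial p_k}\frac{\partial V'}{\partial p_l}.$$

The operator $\mathcal J_0$ has a complete orthogonal system of polynomial eigenfunctions, with eigenvalue $-j(j-1+\sum_ka_k)$ in degree $j$ (Griffiths 1979). It therefore has a spectral gap, and the polynomials form a core.

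Because $\omega$ is smooth and positive, the posterior also satisfies a Poincaré inequality, with the same form domain. Thus $\mathcal JV=\Phi$ has a weak solution. Dividing test functions by $\omega$ shows that $\mathcal J_0V=\Phi-\Gamma_0(\log\omega,V)\in L^2$ weakly, so $V$ is in the domain of $\mathcal J_0$. Polynomials converging to $V$ in the graph norm of $\mathcal J_0$ give the required sequence. ∎

### A.2 CONVENTIONS AND A LOCAL LEMMA

Constants $c,C$ depend on $(d,\beta,f_0,q)$. We take $n$ large, and let $\Omega_n$ be empty otherwise. The symbol $L$ denotes a power of $\ell$ that may change between occurrences, with exponent depending only on $d$. Put $\tau=e^{-\ell^2}$, which is smaller than every fixed power of $1/n$. Write $\|\sigma\|$ for the total variation norm, $\sigma(u)=\int u\,d\sigma$, and "ave" for an average.

*Three scales.* Divide $\mathbb T$ into cubes $D$ of side $1/\lceil\ell/h\rceil$, called *blocks*. Let $w=h\ell^{A_1}$, where $A_1=A_1(d)\ge7$ is fixed in the proof of Lemma 2. Let $\eta=\ell^{-A_2}$, and divide each block into $\lceil1/\eta\rceil^d$ equal cubes $B$, called *cells*.

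No exponent in an $L$ will depend on $A_2$ or $A$. We choose $A_2$ so that $L\sqrt\eta\le1/\ell$ for each of the finitely many $L$ that occur. We then choose $A$ so that (4) implies

$$\epsilon^2\le\eta^3\alpha/n,\qquad\alpha/n\le\eta^3,\qquad w^{\beta\wedge1}\le\eta,\qquad\alpha H(B)\ge\eta^{-3}\ \text{ for all }B.\tag{A.4}$$

This is possible because (4) gives $h^\beta\le\ell^{-A}$ and $\alpha h^d\ge\ell^A$. We also use $h^{-d}\le n$ and $n^{-1}\le(nh^d)^{-1}\le\epsilon^2$.

*The reference measure.* Following the bias correction idea of Kruijer, Rousseau, and van der Vaart (2010), take an integer $m>\beta/2$. Let $\nu_0$ have density $f_1=\sum_{j=0}^{m-1}(I-\kappa*)^jf_0$, and put $\bar f=\kappa*\nu_0$. Then $f_0-\bar f=(I-\kappa*)^mf_0$. On $\mathbb R^d$, $(I-\varphi*)^m$ annihilates polynomials of degree less than $2m$, so Taylor's theorem gives

$$\|\bar f-f_0\|_\infty\le Ch^\beta,\qquad\|f_1-f_0\|_\infty\le Ch^{\beta\wedge1}\le C\eta.$$

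*The event $\Omega_n$.* Let $\mathbb P_n$ be the empirical measure. Let $\Omega_n$ be the event that

$$\Big|\mathbb P_n(R)-\int_Rf_0\Big|\le C\{(|R|+\ell/n)\ell/n\}^{1/2}$$

for all axis-parallel boxes $R\subset[0,1)^d$. Its probability tends to 1, by Bernstein's inequality and a union bound for boxes with corners in $n^{-1}\mathbb Z^d$, followed by inner and outer approximation. We work on $\Omega_n$.

For boxes inside a block $D$ we have $|\mathbb P_n(R)-\int_R\bar f|\le C\epsilon h^d$. In particular, each block contains an observation. Writing a smooth function $W$ as a sum of iterated integrals from a corner of $D$ gives the Koksma–Hlawka bound

$$\Big|\int_DW\,d\mathbb P_n-\int_DW\bar f\,dx\Big|\le C\epsilon h^d\max_{j\in\{0,1\}^d}h^{|j|}\sup_D|\partial^jW|.\tag{A.5}$$

*The window.* For $y\in\mathbb T$, let $\chi=\chi_y$ be the probability density on $\mathbb T$ proportional to $\sum_{m\in\mathbb Z^d}(1+|z-y+m|^2/w^2)^{-d-1}$. Direct bounds and Cauchy's estimates give

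$$n^{-4}\le\chi\le h^{-d},\qquad|\partial^j\chi|\le j!\,(C/w)^{|j|}\chi,\qquad\kappa(y-\cdot)\le C(w/h)^d\chi.\tag{A.6}$$

By (A.4), $\int\chi W=W(y)+O(\eta)$ for $W=f_0,\ f_1,\ q,\ \sqrt{f_0q}$. These four functions and $\chi$ vary by a factor $1+O(\eta)$ on each cell, and by a bounded factor on each block.

**Lemma 1.** Let $\sigma$ be a finite signed measure on $\mathbb T$, let $u=\kappa*\sigma$, and let $D$ be a block. Put $U=\sup_D|u|+\tau\|\sigma\|$.

(a) On $D$, $h^{|j|}|\partial^ju|\le LU$ for $|j|\le d$.

(b) We have $U^2\le L\operatorname{ave}_Du^2+4\tau^2\|\sigma\|^2$. For any probability measures $P_B$ carried by the cells, $U\le L\operatorname{ave}_{B\subset D}|P_B(u)|+2\tau\|\sigma\|$.

(c) On $D$, $|\kappa*(\chi\sigma)-\chi u|\le C\ell^6(h/w)\chi U+\tau\|\sigma\|$.

The exponents in (a) and (b) do not depend on $A_1$.

*Proof.* Extend $\sigma$ periodically, fix $x\in D$, and define

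$$m_j=\int\{(z-x)/h\}^j\varphi(z-x)\,\sigma(dz).$$

Then $e^{|t|^2/2}u(x+ht)=\sum_jm_jt^j/j!$. For integers $r\ge1$,

$$\int|(z-x)/h|^r\varphi(z-x)\,|\sigma|(dz)\le(Cr)^{r/2}n\|\sigma\|.\tag{A.7}$$

Truncate the series at degree $J=\lceil\ell^2\rceil$. By (A.7), the error is at most $\tau\|\sigma\|$ for $|t|\le1$. The resulting polynomial is therefore bounded by $2U$ on $(D-x)/h$, a cube of side at least $1/(2\ell)$ that contains 0. By Markov's inequality for polynomials, each differentiation increases the supremum on this cube by a factor at most $4\ell J^2\le\ell^6$. Hence

$$|m_j|\le2\ell^{6|j|}U,\qquad|j|\le J.\tag{A.8}$$

Part (a) follows, since $h^{|j|}\partial^ju(x)$ is a fixed linear combination of moments of order at most $|j|$.

For (b), if $\sup_D|u|<U/2$, then $U\le2\tau\|\sigma\|$. Otherwise (a) provides a subcube of $D$ of side $h/L$ on which $u$ has constant sign and $|u|\ge U/4$. This subcube contains a fraction at least $1/L$ of the volume of $D$ and of its cells.

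For (c), expand $\chi$ about $x$ to degree $J$. The constant term contributes $\chi(x)u(x)$. By (A.6) and (A.8), the other terms contribute at most

$$2\chi(x)U\sum_{|j|\ge1}(C\ell^6h/w)^{|j|}\le C\ell^6(h/w)\chi(x)U.$$

By (A.6) and (A.7), the remainder contributes at most $n^2(Ch\sqrt J/w)^{J+1}\|\sigma\|\le\tau\|\sigma\|$. ∎

### A.3 LOCAL MONOTONICITY OF THE LIKELIHOOD GRADIENT

For a finite nonzero measure $\nu\ge0$, put

$$f=\kappa*\nu,\qquad u=f-\bar f,\qquad b=\kappa*\{\chi(\nu-\nu_0)\},\qquad\lambda(z)=1-\int\frac{\kappa(x-z)}{f(x)}\,\mathbb P_n(dx).$$

Let $\Psi(t)=t^2/(1+t)$, which is increasing and convex for $t\ge0$, and let

$$\Delta=|\nu(\chi)-\nu_0(\chi)|+|u(y)|+h^d|b(y)|.$$

Concavity of the log-likelihood makes $\nu\mapsto\lambda$ monotone. The next lemma shows that a form of this property survives multiplication by the window.

**Lemma 2.** For every such $\nu$ and every $y$,

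$$\mathcal I:=\int\lambda\chi\,d(\nu-\nu_0)\ge L^{-1}\Psi(\Delta)-L\epsilon^2.$$

*Proof.* We have $\mathcal I=\int b\,dx-\int(b/f)\,d\mathbb P_n$. By (A.6), $\Delta\le L\{1+\nu(\chi)\}$ and

$$\mathcal I\ge\nu(\chi)-2n+cn^{-5}/\min_if(X_i).$$

If $\|\nu\|>n^7$ or $\min_if(X_i)<n^{-7}$, the right side is at least $\{1+\nu(\chi)\}/2$, which suffices. Assume that neither holds. The terms containing $\tau$ in Lemma 1 are then smaller than every fixed power of $1/n$.

Fix a block $D$ and an observation $x_0\in D$, and put $f_D=f(x_0)$. Points $z$ with $|z-x_0|>h\ell$ contribute $o(n^{-7})$ to $f$ on $D$. For the remaining points, $\varphi(z-x)/\varphi(z-x_0)$ lies between two positive constants for $x\in D$. Thus $cf_D\le f\le Cf_D$ on $D$.

Put $U_D=\sup_D|u|+\epsilon$ and $\chi_D=\int_D\chi$. Apply Lemma 1(c) to $\nu-\nu_0$, and Lemma 1(a) to $\chi(\nu-\nu_0)$ and to $\nu$. On $D$ this gives

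$$|b-\chi u|\le C\ell^6(h/w)\chi U_D,\qquad h^{|j|}|\partial^j(b/f)|\le L\chi U_D/f_D\quad(|j|\le d).$$

The contribution of $D$ to $\mathcal I$ is

$$\mathcal I_D=\int_D\frac{bu}f\,dx-\int_D\frac bf\,(d\mathbb P_n-\bar f\,dx).$$

By Lemma 1(b) and (A.5),

$$\mathcal I_D\ge\frac{\chi_D}{f_D}\Big\{L^{-1}U_D^2-C\epsilon^2-C\ell^6\frac hwU_D^2-L\epsilon U_D\Big\}.$$

The exponent in the first term does not depend on $A_1$. Fix $A_1$ so that the third term is at most half of the first. Then

$$\mathcal I_D\ge(\chi_D/f_D)(L^{-1}U_D^2-L\epsilon^2).$$

If $U_D\le\frac12\min\bar f$, then $c\le f_D\le C$. Otherwise the term $L\epsilon^2$ can be absorbed, and $f_D\le C(1+U_D)$. In both cases $\mathcal I_D\ge\chi_D\{L^{-1}\Psi(U_D)-L\epsilon^2\}$. Summing and using Jensen's inequality,

$$\mathcal I\ge L^{-1}\Psi\Big(\sum_D\chi_DU_D\Big)-L\epsilon^2.$$

Finally, $\Delta\le L\sum_D\chi_DU_D$, because $\nu(\chi)-\nu_0(\chi)=\int b\,dx$ and the block containing $y$ has $\chi_D\ge1/L$. Since $\Psi(t/L)\ge\Psi(t)/L^2$, the lemma follows. ∎

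### A.4 THE RATE AT WHICH ATOMS LOSE MASS

Consider (8) with $f_{ik}=\kappa(X_i-z_k)$ for fixed atoms $z_k$, and take $\nu=n^{-1}\sum_kg_k\delta_{z_k}$. Then $\lambda_k=\lambda(z_k)$. Put $a_B=\sum_{z_k\in B}a_k$, and call the parameters *balanced* if

$$|a_B/\{\alpha H(B)\}-1|\le2\eta\quad\text{for every cell }B.$$

**Lemma 3.** Suppose the parameters are balanced. For every $y$, and for $\psi=V(\mathbf p)$ or $\psi=V(\mathbf p)/T$ with $V$ smooth,

$$\big|\mathrm E\{\lambda(y)\psi^2\}-\theta(y)\mathrm E\psi^2\big|\le\ell^{-1}\big\{\theta(y)\mathrm E\psi^2+\mathrm E\Gamma(\psi)\big\}.$$

*Proof.* Normalize so that $\mathrm E\psi^2=1$. Write $\theta=\theta(y)$, $e=\mathrm E\Gamma(\psi)$, and $\tilde{\mathrm E}W=\mathrm E(\psi^2W)$. Put

$$\Lambda(z)=\tilde{\mathrm E}\lambda(z),\qquad\xi_B=\tilde{\mathrm E}(a_B/G_B),\qquad\bar\xi_D=\operatorname{ave}_{B\subset D}\xi_B,$$

where $G_B=\sum_{z_k\in B}g_k$. Let $\mathcal R$ denote any term bounded by $L\eta(\theta+e)$.

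*Step 1: $\Lambda$ is close to $\xi_B$ on each cell.* Let $P_B=\sum_{z_k\in B}(g_k/G_B)\delta_{z_k}$, and let $\mathcal S$ be the $\sigma$ algebra generated by these measures. Given $\mathcal S$, the cell masses have density proportional to

$$\prod_BG_B^{a_B-1}\exp(-G_B)\prod_i\sum_BG_B(\kappa*P_B)(X_i).$$

Since $a_B>1$, integration by parts gives

$$\mathrm E\{P_B(\lambda)W|\mathcal S\}=\mathrm E\{(a_B-1)W/G_B+\partial W/\partial G_B\,|\,\mathcal S\}.\tag{A.9}$$

Let $\Lambda^{\mathcal S}$, $\xi_B^{\mathcal S}$, $e^{\mathcal S}$, and $m^{\mathcal S}$ be the conditional expectations given $\mathcal S$ of $\psi^2\lambda$, $\psi^2a_B/G_B$, $\Gamma(\psi)$, and $\psi^2$. We have $G_B(\partial\psi/\partial G_B)^2\le\Gamma(\psi)$ and $a_B\ge\eta^{-2}$, so

$$|\partial\psi^2/\partial G_B|\le\eta\psi^2a_B/G_B+\eta\Gamma(\psi).$$

Taking $W=\psi^2$ in (A.9) yields

$$|P_B(\Lambda^{\mathcal S})-\xi_B^{\mathcal S}|\le2\eta\xi_B^{\mathcal S}+\eta e^{\mathcal S}.\tag{A.10}$$

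Now $\Lambda^{\mathcal S}=\kappa*(m^{\mathcal S}dx-\rho)$, where $\rho(dx)=\mathrm E\{\psi^2/f(x)|\mathcal S\}\mathbb P_n(dx)\ge0$. By (A.10), $\rho(\kappa*P_B)\le m^{\mathcal S}+e^{\mathcal S}$. The average of $\kappa*P_B$ over all cells is at least $c$ everywhere, and hence

$$\|\rho\|\le C(m^{\mathcal S}+e^{\mathcal S}).\tag{A.11}$$

Lemma 1(b) and (A.10) now give $\sup_D|\Lambda^{\mathcal S}|\le L(\bar\xi_D^{\mathcal S}+e^{\mathcal S}+\tau m^{\mathcal S})$. By (A.10), each $\xi_B^{\mathcal S}$ with $B\subset D$ obeys the same bound. By Lemma 1(a), the oscillation of $\Lambda^{\mathcal S}$ on a cell is at most $L\eta$ times this bound. Combining these facts with (A.10) and taking expectations,

$$|\Lambda(z)-\xi_B|\le L\eta(\bar\xi_D+\theta+e),\qquad z\in B\subset D.\tag{A.12}$$

*Step 2: Two upper bounds.* Put

$$c_B=\int_B\chi\,d\nu_0,\qquad S_1=\sum_Bc_B\xi_B,\qquad S_2=\tilde{\mathrm E}\nu(\chi).$$

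The $c_B$ within a block are comparable, so (A.12) gives

$$\int\Lambda\chi\,d\nu_0\ge(1-L\eta)S_1-\mathcal R.$$

Next take $W=\psi^2$ in (A.1) and sum with weights $\chi(z_k)/n$. By balance, $n^{-1}\sum_ka_k\chi(z_k)=\theta f_0(y)\{1+O(\eta)\}$. By the Cauchy–Schwarz inequality and $\chi/n\le\epsilon^2$, the derivative term is at most $2\epsilon(eS_2)^{1/2}\le\eta e+\eta\theta S_2$. Thus

$$\tilde{\mathrm E}\int\lambda\chi\,d\nu\le\theta f_0(y)+\eta\theta S_2+\mathcal R.$$

Let $\delta=|S_2-\nu_0(\chi)|$, so that $\delta\le\tilde{\mathrm E}\Delta$. Subtract the two bounds and apply Lemma 2 and Jensen's inequality to get

$$L^{-1}\Psi(\delta)+(1-L\eta)S_1\le\theta f_0(y)+\eta\theta\delta+\mathcal R.$$

Because $\delta\le\eta+2\Psi(\delta)/\eta$ and $\theta\le C\eta^3$, the term $\eta\theta\delta$ can be absorbed. Hence $\Psi(\delta)\le L(\theta+e)$, and the same two inequalities give $\theta\delta\le\mathcal R$. Since $\nu_0(\chi)=f_0(y)+O(\eta)$, we conclude that

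$$S_1\le\theta f_0(y)+\mathcal R,\qquad\theta S_2\le\theta f_0(y)+\mathcal R.\tag{A.13}$$

*Step 3: The two bounds determine $\xi_B$.* By Jensen's inequality, $\tilde{\mathrm E}G_B\ge a_B/\xi_B$. Therefore $S_2\ge\sum_Bc'_B/\xi_B$, where $c'_B=n^{-1}a_B\inf_B\chi$. Put $\theta_B=(\theta c'_B/c_B)^{1/2}$. By balance,

$$\sum_Bc_B\theta_B=\{1+O(\eta)\}(\theta\alpha/n)^{1/2}\int\chi\sqrt{f_0q}=\{1+O(\eta)\}\,\theta f_0(y).$$

Together with (A.13), this gives

$$\sum_Bc_B\frac{(\xi_B-\theta_B)^2}{\xi_B}\le S_1+\theta S_2-2\sum_Bc_B\theta_B\le\mathcal R.$$

Let $D$ be the block containing $y$. Its cells satisfy $c_B\ge|B|/(L|D|)$ and $\theta_B=\theta\{1+O(\eta)\}$. Thus $\bar\xi_D\le LS_1\le L(\theta+e)$, and the Cauchy–Schwarz inequality gives

$$\operatorname{ave}_{B\subset D}|\xi_B-\theta|\le L\sqrt\eta\,(\theta+e).$$

By (A.12), $\operatorname{ave}_D|\Lambda-\theta|$ obeys the same bound. By (A.11), $\Lambda-\theta=\kappa*\sigma$ with $\|\sigma\|\le C(1+e)$. Lemma 1(b), with uniform measures on the cells, now gives

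$$|\Lambda(y)-\theta|\le L\sqrt\eta\,(\theta+e)\le(\theta+e)/\ell.\qquad∎$$

### A.5 PROOF OF THEOREM 2

By (7) and $t^*\ge\ell$, it suffices to bound $t_{\rm DA}$ from above and $t_0,\bar t_0$ from below. First let $N<\infty$ and put $a=\alpha/N$.

*Good atoms.* Call $\mathbf Z$ *good* if every cell $B$ contains between $(1-\eta)NH(B)$ and $(1+\eta)NH(B)$ atoms. The parameters are then balanced, and they remain balanced if one $a_k$ is raised by at most $3\ell$.

Given $\mathbf Y$, the atoms consist, up to order, of the at most $n$ distinct values of $\mathbf Y$ together with iid draws from $H$. By (4) and (A.4), $NH(B)\ge n\ell\eta^{-3}$ and there are at most $n$ cells. Chernoff's bound gives

$$\Pr(\mathbf Z\text{ is not good}\,|\,\mathbf Y)\le e^{-n}\quad\text{for every }\mathbf Y.\tag{A.14}$$

*Cluster sizes.* Condition on a good $\mathbf Z$, and let $1\le j\le3\ell$. By (A.1), $\mathrm E(g_k^j\lambda_k)=(a+j-1)\mathrm Eg_k^{j-1}$. Lemma 3, with $\psi=1$ and $a_k$ raised by $j$, shows that the left side equals $\theta(Z_k)\{1+O(1/\ell)\}\mathrm Eg_k^j$.

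Given $\mathbf K$, $g_k$ is Gamma$(a+M_k)$. Hence $\mathrm Eg_k^j=\mathrm E(M_k+a)^{(j)}$, where $x^{(j)}$ is the rising factorial. Telescoping gives

$$0\le(M+a)^{(j)}-M^j\le j(a+j-1)(M+a)^{(j-1)},$$

so $\mathrm EM_k^j=\{1+O(j\alpha/n)\}\mathrm Eg_k^j$. It follows that

$$\mathrm E(M_k^j|\mathbf Z)=a^{(j)}\,\theta(Z_k)^{-j}\exp\{O(j/\ell)\},\qquad1\le j\le3\ell.\tag{A.15}$$

*Upper bound for $t_{\rm DA}$.* For good $\mathbf Z$, Lemma 3 under $\mathrm E_k$ with $y=Z_k$ verifies (10) with $\gamma=(1-1/\ell)/t^*$. Let $F$ be a function of $\mathbf Y$ with mean zero. Theorem 1 and (A.14) give

$$\mathrm E\operatorname{Var}(F|\mathbf Z)\le(1+C/\ell)\,t^*\,\mathrm E\operatorname{Var}(F|P)+e^{-n}\mathrm EF^2.\tag{A.16}$$

It remains to bound $\operatorname{Var}\mathrm E(F|\mathbf Z)=\mathrm E(F\mathcal QF)$, where $\mathcal Q$ is the reversible kernel that draws $\mathbf Z$ given $\mathbf Y$ and then $\mathbf Y$ given $\mathbf Z$. The second draw does not depend on the order of the atoms. From any two starting states we may therefore couple the atoms to agree outside the first $n$ positions.

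Suppose both sets of atoms are good. By (A.15) with $j=1$, each second draw avoids the first $n$ atoms with probability at least $1-Cn^2/N\ge1-C/\ell$. Conditional on avoiding them, the two draws have the same law. Thus any two rows of $\mathcal Q$ are within $C/\ell$ in total variation.

For bounded $F$ with mean zero it follows that $\|\mathcal Q^jF\|_\infty\le2(C/\ell)^j\|F\|_\infty$ for all $j$. By the spectral theorem and density, $\mathrm E(F\mathcal QF)\le(C/\ell)\mathrm EF^2$ for all $F$ with mean zero. Adding this to (A.16) gives $t_{\rm DA}\le(1+C/\ell)t^*$.

*Lower bound for $t_0$.* Let $F$ count the $Y_i$ in a ball about a maximizer of $f_0/q$. Take the ball so small that $1/\theta\ge(1-1/\ell)t^*$ on it and $0<\mathrm EF\le1$. Now $F^2$ is at least the sum of $M_k^2$ over the atoms in the ball. By (A.14), and (A.15) with $j=1,2$,

$$\mathrm EF^2\ge(1-C/\ell)\,t^*\,\mathrm EF.$$

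Also $\sum_i\mathrm E\operatorname{Var}(F|\mathbf Y_{-i})\le\mathrm EF$. Hence $t_0\ge(1-C/\ell)t^*-1$.

*Lower bound for $\bar t_0$.* Take $m=\lceil\ell\rceil$ and $F=\sum_kM_k^m$, which is a function of the partition. Put

$$s_j=\mathrm E\sum_kM_k^j,\qquad\mu_j=\mathrm E\Big\{1(\mathbf Z\text{ good})\sum_ka\,\theta(Z_k)^{-j}\Big\}.$$

By (A.14) and (A.15), $s_j$ is within constant factors of $(j-1)!\,\mu_j$ for $1\le j\le2m$. The Cauchy–Schwarz inequality gives $\mu_m^2\le\alpha\mu_{2m}$, so

$$(\mathrm EF)^2=s_m^2\le C\alpha4^{-m}s_{2m}\le s_{2m}/2.$$

Since $\mathrm EF^2\ge s_{2m}$, we have $\operatorname{Var}F\ge s_{2m}/2$. Removing an observation from a cluster of size $M$ changes $F$ by at most $mM^{m-1}$. Hence $\sum_i\mathrm E\operatorname{Var}(F|\mathbf Y_{-i})\le m^2s_{2m-1}$. Finally, $\mu_{2m}\ge ct^*\mu_{2m-1}$, and so $\bar t_0\ge ct^*/\ell$.

*The case $N=\infty$.* Fix the data, $h$, and $\alpha$, and let $N\to\infty$. By the prediction rule for (2) (Ishwaran and James 2001, Sec. 2.2.2), the posterior density of $\mathbf Y$ relative to its Dirichlet process counterpart tends to 1 uniformly. Variances and mean conditional variances are minima of mean squares, so $t_0$ and $\bar t_0$ converge.

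The priors converge weakly to the Dirichlet process (Ishwaran and Zarepour 2002). For continuous $F$, the likelihood, $\mathrm E(F|P)$, and $\mathrm E(F^2|P)$ are bounded continuous functions of $P$. The inequality

$$\operatorname{Var}F\le(1+C/\ell)\,t^*\,\mathrm E\operatorname{Var}(F|P)$$

therefore passes to the limit. It extends to $L^2$ because continuous functions are dense. ∎

### A.6 PROOF OF COROLLARY 1

By the prediction rule, each partition has prior probability at least $(4n)^{-n}$. Also $\min\kappa/\max\kappa\ge c\exp\{-d/(8h^2)\}$. Each partition therefore has posterior probability at least $\exp\{-Cn(\ell+h^{-2})\}$. After the first acceleration step, the density of $\mathbf Y$ relative to the posterior is bounded by the reciprocal of this number.

Each later iteration contracts its $L^2$ distance from 1 by a factor at most $1-1/t_{\rm DA}$ or $1-1/t_{\rm PG}$. Theorem 2 and the Cauchy–Schwarz inequality give the first claim.

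For the ordered scan, let $F_0$ have mean zero and put $F_i=\mathrm E(F_{i-1}|\mathbf Y_{-i})$. These are orthogonal projections, so

$$S:=\|F_0\|_2^2-\|F_n\|_2^2=\sum_i\|F_i-F_{i-1}\|_2^2.$$

Since $F_i$ is a function of $\mathbf Y_{-i}$, we have $\mathrm E\operatorname{Var}(F_0|\mathbf Y_{-i})\le\|F_0-F_i\|_2^2\le nS$. Thus $\|F_0\|_2^2\le n^2t_0S$, and one scan has norm at most $\{1-1/(n^2t_0)\}^{1/2}$ on functions with mean zero. The preceding argument now applies. ∎

### A.7 PROOF OF THEOREM 3

Let $N<\infty$. Condition on a good $\mathbf Z$, fix $y$ and a sign, and use the notation of Sections A.3 and A.4. For a number $r$ chosen below, put

$$\zeta(x)=\{1+\exp(r\mp x/\sqrt\theta)\}^{-1},\qquad W=\zeta(u(y)),\qquad W'=\zeta'(u(y)).$$

Then $0\le W\le1$, $|W'|\le W/\sqrt\theta$, and $\partial_kW=W'\kappa(y-Z_k)/n$. Identities (A.1) and (A.9) apply because $W$ and its derivatives are bounded. Define

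$$\Theta(z)=\mathrm E\{W\lambda(z)-W'\kappa(y-z)/n\,|\,\mathcal S\}.$$

By (A.9), $P_B(\Theta)\ge0$ for every cell. By (A.11) with $\psi=1$, $\Theta=\kappa*\sigma$ with $\|\sigma\|\le C$. Lemma 1(a) and (b) give

$$\Theta(z)\ge P_B(\Theta)-L\eta\operatorname{ave}_{B'\subset D}P_{B'}(\Theta)-\tau,\qquad z\in B\subset D.$$

Since the $c_B$ within a block are comparable, $\int\Theta\chi\,d\nu_0\ge-C\tau$. Combine this with (A.1), summed with weights $\chi(Z_k)/n$, to obtain

$$\mathrm E(W\mathcal I)\le C\theta\,\mathrm EW+n^{-1}\mathrm E\{W'b(y)\}+C\tau.$$

Now $|b(y)|/n\le\epsilon^2\Delta\le\theta\Delta$, so Lemma 2 yields

$$\mathrm E\big[W\{\Psi(\Delta)-L\theta-L\sqrt\theta\,\Delta\}\big]\le L\tau.$$

There is a power $L_1$ of $\ell$ such that the expression in braces is at least $\theta$ when $\Delta\ge L_1\sqrt\theta$, and at least $-1$ otherwise. Take $r=L_1+\ell^2$. Then $W\le\tau$ when $\Delta<L_1\sqrt\theta$. When $\pm u(y)\ge r\sqrt\theta$, we have $W\ge1/2$ and $\Delta\ge L_1\sqrt\theta$. Therefore

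$$\Pr\{|u(y)|\ge r\sqrt\theta\}\le L\tau/\theta\le Ln\tau.$$

We have $f=(T/n)\,\kappa*P$, where $T$ is independent of $P$ and $|T/n-1|\le C(\alpha/n)^{1/2}$ with probability at least $1/2$. Also $\|\bar f-f_0\|_\infty\le C(\alpha/n)^{1/2}$. Hence

$$\Pr\{|(\kappa*P)(y)-f_0(y)|>L(\alpha/n)^{1/2}\}\le Ln\tau.$$

The function $\kappa*P$ has Lipschitz constant at most $Cn^2$, and $f_0$ is Hölder. A union bound over a grid of polynomial size, together with (A.14), proves the theorem for $N<\infty$. The event in the theorem is weakly open and the posteriors converge weakly as $N\to\infty$, so the bound also holds for $N=\infty$. ∎

## REFERENCES

Ascolani, F., Manildo, P., and Zanella, G. (2026), "A Fast Non-Reversible Sampler for Bayesian Mixture Models," arXiv:2510.03226.

Bakry, D., and Émery, M. (1985), "Diffusions Hypercontractives," in *Séminaire de Probabilités XIX*, Berlin: Springer, pp. 177–206.

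Barthe, F., and Klartag, B. (2019), "Spectral Gaps, Symmetries and Log-Concave Perturbations," arXiv:1907.01823.

Castillo, I. (2014), "On Bayesian Supremum Norm Contraction Rates," *The Annals of Statistics*, 42, 2058–2091.

Efron, B., and Stein, C. (1981), "The Jackknife Estimate of Variance," *The Annals of Statistics*, 9, 586–596.

Escobar, M. D. (1994), "Estimating Normal Means With a Dirichlet Process Prior," *Journal of the American Statistical Association*, 89, 268–277.

Franzolini, B., and Gaffi, F. (2026), "Complexity Bounds for Dirichlet Process Slice Samplers," arXiv:2602.00878.

Ghosal, S., and van der Vaart, A. (2007), "Posterior Convergence Rates of Dirichlet Mixtures at Smooth Densities," *The Annals of Statistics*, 35, 697–723.

Griffiths, R. C. (1979), "A Transition Density Expansion for a Multi-Allele Diffusion Model," *Advances in Applied Probability*, 11, 310–325.

Helffer, B. (1998), "Remarks on Decay of Correlations and Witten Laplacians, Brascamp–Lieb Inequalities and Semiclassical Limit," *Journal of Functional Analysis*, 155, 571–586.

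Ishwaran, H., and James, L. F. (2001), "Gibbs Sampling Methods for Stick-Breaking Priors," *Journal of the American Statistical Association*, 96, 161–173.

Ishwaran, H., and Zarepour, M. (2002), "Exact and Approximate Sum Representations for the Dirichlet Process," *Canadian Journal of Statistics*, 30, 269–283.

Jonasson, J. (2026), "The Mixing Time of Mean-Field Gibbs-Ornstein-Uhlenbeck Processes," arXiv:2610.08103.

Kondratiev, Y., Kuna, T., and Ohlerich, N. (2013), "Spectral Gap for Glauber Type Dynamics for a Special Class of Potentials," *Electronic Journal of Probability*, 18, no. 42.

Kruijer, W., Rousseau, J., and van der Vaart, A. (2010), "Adaptive Bayesian Density Estimation With Location-Scale Mixtures," *Electronic Journal of Statistics*, 4, 1225–1257.

Lindsay, B. G. (1983), "The Geometry of Mixture Likelihoods: A General Theory," *The Annals of Statistics*, 11, 86–94.

Liu, J. S., Wong, W. H., and Kong, A. (1994), "Covariance Structure of the Gibbs Sampler With Applications to the Comparisons of Estimators and Augmentation Schemes," *Biometrika*, 81, 27–40.

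MacEachern, S. N. (1994), "Estimating Normal Means With a Conjugate Style Dirichlet Process Prior," *Communications in Statistics: Simulation and Computation*, 23, 727–741.

Mou, W., Ho, N., Wainwright, M. J., Bartlett, P. L., and Jordan, M. I. (2019), "Sampling for Bayesian Mixture Models: MCMC With Polynomial-Time Mixing," arXiv:1912.05153.

Nickl, R., and Wang, S. (2024), "On Polynomial-Time Computation of High-Dimensional Posterior Measures by Langevin-Type Algorithms," *Journal of the European Mathematical Society*, 26, 1031–1112.

Papaspiliopoulos, O., and Roberts, G. O. (2008), "Retrospective Markov Chain Monte Carlo Methods for Dirichlet Process Hierarchical Models," *Biometrika*, 95, 169–186.

Shen, W., Tokdar, S. T., and Ghosal, S. (2013), "Adaptive Bayesian Multivariate Density Estimation With Dirichlet Mixtures," *Biometrika*, 100, 623–640.

Stannat, W. (2000), "On the Validity of the Log-Sobolev Inequality for Symmetric Fleming–Viot Operators," *The Annals of Probability*, 28, 667–684.

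Tosh, C., and Dasgupta, S. (2014), "Lower Bounds for the Gibbs Sampler Over Mixtures of Gaussians," in *Proceedings of the 31st International Conference on Machine Learning*.
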